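# Information Losses in Neural Classifiers: A Counterexample and a Short Proof of the Sharp Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the main theorem of Foggo, Yu, Shi and Gao, which bounds a classifier's information loss by a binary entropy plus the product of an expected total variation with $I(X;Z)$. That theorem is false as stated, so it has no proof at full strength. The paper proves a replacement using one coupling and one line of inequalities. It then shows that the replacement is attained for every number of classes, total variation and finite value of $I(X;Z)$. The short proof therefore recovers the original inequality for exactly those values of the three parameters at which it is true. A second bound repairs the product form without reference to the number of classes.

## I. Introduction

A classifier judges its representation $Z$ of a feature $X$ through an estimated law of the label $Y$. The information $\hat I(Y;Z)$ that it sees may thus differ from the true $I(Y;Z)$. The central result of Foggo, Yu, Shi and Gao [1, Theorem 1] asserts that

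$$
|I(Y;Z)-\hat I(Y;Z)|\le \bar\delta\, I(X;Z)+h_2(\bar\delta), \tag{1}
$$

where $\bar\delta$ is the expected total variation between the true and estimated laws of $Y$ given $X$, and $h_2$ is the binary entropy.

But (1) is false. Let $X=Y=Z$ equal $0$ with probability $1/2$ and each of $1,\dots,8$ with probability $1/16$. Let the estimated model always predict $0$. Then, in bits,

$$
\bar\delta=\tfrac12,\qquad I(Y;Z)=I(X;Z)=\tfrac52,\qquad \hat I(Y;Z)=0,
$$

and (1) reads $5/2\le 9/4$. Since $Z=X$, this also refutes [1, Corollary 1].

We therefore cannot give a simpler proof of (1) as stated. We give instead a short proof of the best possible bound in terms of $\bar\delta$, $I(X;Z)$ and the number of classes $k$. It implies (1) whenever $I(X;Z)\ge\log(k-1)$, which includes every binary problem, and this threshold cannot be lowered.

Section II fixes notation and Section III reviews earlier work. The bounds are proved in Section IV. Section V locates the error in [1] and proves tightness, and Section VI concludes.

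## II. Notation and Assumptions

The setting is that of [1]. The feature $X$ lies in a Polish space, and the label $Y$ in a set of size $k\ge2$. A *model* is a pair of laws

$$
\mathbb P=\mathbb P_X\,\mathbb P_{Z|X}\,p(y|x),\qquad \hat{\mathbb P}=\mathbb P_X\,\mathbb P_{Z|X}\,\hat p(y|x).
$$

Mutual information under $\hat{\mathbb P}$ is written $\hat I$. Logarithms are to base 2, and $0\cdot\infty=0$. Put

$$
L=|I(Y;Z)-\hat I(Y;Z)|,\qquad \delta(x)=\tfrac12\sum_y|p(y|x)-\hat p(y|x)|,\qquad \bar\delta=\mathbb E\,\delta(X),
$$

and

$$
\varphi_k(d)=d\log(k-1)+h_2(d).
$$

We use only elementary properties of information [2]: the chain rule, data processing, the bound of information by entropy, and the identity

$$
\mathbb E\,D(\mathbb P_{Z|X}\,\|\,Q)=I(X;Z)+D(\mathbb P_Z\,\|\,Q), \tag{2}
$$

where $D\ge0$ is relative entropy and $Q$ is any law on the range of $Z$. No result of [1] is used.

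## III. Background

### A. Information Losses

The information bottleneck method [3] looks for a representation with large $I(Y;Z)$ and small $I(X;Z)$. Shamir, Sabato and Tishby [4] studied the error made when these quantities are estimated from samples. Inequality (1) was proposed as a sharper control of that error, and was later applied to training data selection [5].

Its argument in [1] builds a maximal coupling of two copies of $(X,Y,Z)$ on a network of ten variables, and then compares two chain rule expansions term by term. We know of no other argument for (1), and of no earlier counterexample. The sampling estimates for $\bar\delta$ in [1] are separate statements, which we neither use nor reprove.

### B. Entropy and Total Variation

Zhang [6] showed by coupling that two laws on $k$ points at total variation $d$ have entropies within $\varphi_k(d)$. Sason [7, Theorem 3] gives a short version of the argument, by maximal coupling and Fano's inequality. Ho and Yeung [8] exhibited the extremal pair of laws on which our examples are built.

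Alhejji and Smith [9] proved the sharp analogue for conditional entropy, and a short proof appears in [10, Appendix A]. Applying such bounds to $H(Y)$ and $H(Y|Z)$ separately costs $2\varphi_k(\bar\delta)$. Continuity estimates that depend on the number of classes were also used for the bottleneck problem in [11].

Our Theorem 1 is the Zhang–Sason argument applied directly to mutual information, and we claim no novelty for that technique. The split on a disagreement indicator in Theorem 2 follows [7] and [1]. What we add is the refutation of (1), its exact range of validity, and its repair.

## IV. Corrected Bounds on Information Losses

### A. Coupling the Labels: Intuition and Setup

The two laws agree on $(X,Z)$. We may therefore keep a single copy of that pair and attach two labels to it, using the usual maximal coupling at each $x$.

**Construction 1.** For fixed $x$, let

$$
m(y)=\min\{p(y|x),\hat p(y|x)\},\qquad a(y)=p(y|x)-m(y),\qquad b(y)=\hat p(y|x)-m(y),
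$$

and set

$$
\gamma(y,y'|x)=m(y)\mathbf 1\{y=y'\}+\frac{a(y)b(y')}{\delta(x)},
$$

omitting the last term if $\delta(x)=0$. Draw $X\sim\mathbb P_X$. Given $X$, draw $(Y,\hat Y)\sim\gamma(\cdot,\cdot|X)$ and $Z\sim\mathbb P_{Z|X}$ independently. Write $J=\mathbf 1\{Y\ne\hat Y\}$.

**Lemma 1.** *We have $(X,Y,Z)\sim\mathbb P$, $(X,\hat Y,Z)\sim\hat{\mathbb P}$, and $\Pr(J=1\mid X)=\delta(X)$.*

The verification is in the Appendix.

### B. Coupling the Labels: Theorem and Proof

**Theorem 1.** *Every model satisfies*

$$
L\le\min\big\{\,I(X;Z),\ \ \bar\delta\log(k-1)+h_2(\bar\delta)\,\big\}. \tag{3}
$$

*Proof.* In Construction 1, $I(Y;Z)\le I(Y,\hat Y;Z)=I(\hat Y;Z)+I(Y;Z|\hat Y)$. Hence

$$
I(Y;Z)-I(\hat Y;Z)\le I(Y;Z|\hat Y)\le H(Y|\hat Y)\le H(J)+H(Y|\hat Y,J)\le h_2(\bar\delta)+\bar\delta\log(k-1). \tag{4}
$$

The last step is Fano's: given $\hat Y$, the label $Y$ is determined if $J=0$ and has at most $k-1$ values if $J=1$. Exchanging $Y$ and $\hat Y$ bounds the opposite difference. Finally, both informations lie in $[0,I(X;Z)]$ by data processing. ∎

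**Corollary 1.** *Inequality (1) holds whenever*

$$
(1-\bar\delta)\,I(X;Z)\le h_2(\bar\delta)\qquad\text{or}\qquad I(X;Z)\ge\log(k-1).
$$

*In particular, it always holds for $k=2$.*

*Proof.* Each condition makes the corresponding entry of the minimum in (3) at most the right side of (1). ∎

### C. Understanding the Product Term

One attraction of (1) is that it does not involve $k$. To keep this feature, define the information carried by a single input,

$$
i(x)=D(\mathbb P_{Z|X=x}\,\|\,\mathbb P_Z),\qquad\text{so that}\qquad \mathbb E\,i(X)=I(X;Z).
$$

The product in (1) is $\mathbb E\,\delta(X)\cdot\mathbb E\,i(X)$. The inequality becomes true once the product is moved inside the expectation.

**Theorem 2.** *Every model satisfies*

$$
L\le\mathbb E[\delta(X)\,i(X)]+h_2(\bar\delta). \tag{5}
$$

*Proof.* If $\bar\delta=0$ the two laws coincide, so let $\bar\delta>0$. Since $J$ is a function of the labels, and $Y=\hat Y$ when $J=0$,

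$$
I(Y;Z|\hat Y)=I(J;Z|\hat Y)+\bar\delta\, I(Y;Z|\hat Y,J=1).
$$

The first term is at most $H(J)=h_2(\bar\delta)$. Conditionally on $J=1$, the chain $(Y,\hat Y)-X-Z$ is still Markov, with the same channel $\mathbb P_{Z|X}$. Apply data processing and then (2) to this conditional law, taking for $Q$ the unconditional law of $Z$:

$$
I(Y;Z|\hat Y,J=1)\le I(X;Z|J=1)\le\mathbb E[i(X)\mid J=1]=\frac{\mathbb E[\delta(X)\,i(X)]}{\bar\delta}.
$$

The first inequality of (4) and symmetry finish the proof. ∎

### D. Some Insights

When $I(X;Z)$ is finite, (5) is exactly (1) with $\operatorname{Cov}(\delta(X),i(X))$ added to the right side. So (1) can fail only if the estimate tends to be worse on the more informative inputs. It holds, for instance, if $\delta$ is constant, or if $Z$ is a function of $X$ with equally likely values. It also holds for every model if the coefficient $\bar\delta$ of $I(X;Z)$ is replaced by $\sup_x\delta(x)$.

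The experiments of [1] assume $\hat I(Y;Z)=H(Y)$. With balanced classes, data processing then gives $I(X;Z)\ge\log k$. Corollary 1 thus justifies (1) in that setting. However, the growth of (1) with $I(X;Z)$ is pure slack there, since the smaller bound $\varphi_k(\bar\delta)$ also holds.

## V. Examples

### A. How the Product Form Fails

The argument in [1] arrives at the information between feature and representation, given the label and *given that the coupling takes its disagreement branch*. It rewrites this term as $I(\hat Z;W_1|W_2)$, which no longer shows the conditioning on the branch, and bounds it by $I(X;Z)$.

But that conditioning changes the law of the feature to $\delta(x)\,\mathbb P_X(dx)/\bar\delta$, and the channel may carry more information under the new law. In the example of Section I, the new law is uniform on eight points and the estimated label is constant. The term equals $3$ bits, whereas $I(X;Z)=5/2$.

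The failure does not depend on the special features of that example.

- **Continuous features.** The numbers are unchanged if $X$ is uniform on $[0,1]$ and $Y=Z$ is a step function of $X$ with the stated law.
- **Positive probabilities.** On finite alphabets both sides of (1) are continuous in the model. The strict violation survives a small perturbation making all probabilities positive.
- **Balanced classes.** Let $Y$ be uniform on $\{1,\dots,10\}$. Let $X=Z$ equal $Y$ if $Y\le2$, and $0$ otherwise. Let $\hat p(\cdot|x)$ be uniform on $\{3,\dots,10\}$ for all $x$. Then $\bar\delta=1/5$ and $L=I(X;Z)=h_2(1/5)+1/5$. This number is below $1$, so (1) fails.

### B. Tightness of Bounds

**Theorem 3.** *For all $k\ge2$, $d\in[0,1]$ and $r\in[0,\infty)$, there is a model on finite alphabets with $k$ classes such that*

$$
\bar\delta=d,\qquad I(X;Z)=r,\qquad L=\min\{r,\varphi_k(d)\}.
$$

*Proof.* Let $Y$ equal $0$ with probability $1-d$ and each other label with probability $d/(k-1)$, so that $H(Y)=\varphi_k(d)$. Let the estimated model always predict $0$. For any feature $X$ that determines $Y$, we have $\bar\delta=d$ and $\hat I(Y;Z)=0$.

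If $r\le H(Y)$, take $X=Y$ and choose $t\in[0,1]$ with $tH(Y)=r$. Using an independent coin, let $Z$ equal $X$ with probability $t$ and an erasure symbol otherwise. Then $L=I(X;Z)=r$.

If $r>H(Y)$, take $Z=X=(Y,N)$, where $N$ is finite valued, independent of $Y$, and has entropy $r-H(Y)$. Then $I(X;Z)=r$ and $L=H(Y)$. ∎

**Corollary 2.** *Fix $k\ge2$, $0<d<1$ and $0\le r<\infty$. Some model with $k$ classes, $\bar\delta=d$ and $I(X;Z)=r$ violates (1) if and only if*

$$
\frac{h_2(d)}{1-d}<r<\log(k-1). \tag{6}
$$

*Proof.* By Theorems 1 and 3, a violation exists exactly when both $r$ and $\varphi_k(d)$ exceed $dr+h_2(d)$. These are the two inequalities in (6). ∎

Thus Corollary 1 covers every parameter triple at which (1) is valid. The left end of (6) tends to $0$ with $d$. So for every $k\ge3$ and every $0<r<\log(k-1)$, there are violations at all sufficiently small $d>0$.

Nor can a universal constant factor rescue (1). For any $r$ and any $d>0$, Theorem 3 gives $L=r$ once $k$ is large. Hence no bound that depends only on $\bar\delta>0$ and $I(X;Z)$ can improve on the trivial bound $L\le I(X;Z)$. Some further quantity, such as $k$ in Theorem 1 or the covariance in Theorem 2, is necessary.

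## VI. Conclusion

The product form bound of [1] is true for two classes and false in general for three or more. Coupling only the labels gives the exact worst-case loss through the single chain (4), and with it the original inequality on its whole range of validity. The same coupling gives a bound free of the number of classes, in which the product of two expectations becomes the expectation of a product.

## Appendix: Proof of Lemma 1

Fix $x$. The function $a-b=p(\cdot|x)-\hat p(\cdot|x)$ sums to $0$, and $a+b=|p(\cdot|x)-\hat p(\cdot|x)|$ sums to $2\delta(x)$. So $a$ and $b$ each sum to $\delta(x)$. The marginals of $\gamma$ are therefore $m+a=p(\cdot|x)$ and $m+b=\hat p(\cdot|x)$. As $Z$ is independent of the labels given $X$, the two triples have the stated laws. Since $a(y)b(y)=0$ for every $y$, the second term of $\gamma$ is exactly its off-diagonal part, and its mass is $\delta(x)$. ∎
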